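# How Many Cardinality Estimates Can K Tuples Break? Provable Defenses and a Conditionally Optimal Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that a small data drift can ruin learned cardinality estimators, and left open whether any estimator can provably withstand it. We determine how the worst-case cost of a drift grows with the number $K$ of changed tuples. Fix a join of the relations that may change, and let queries add filters and static tables. Let $\psi$ be the edge quasi-packing number of that join and $N$ the attribute domain size.

If the changes are logged, a stale model that is accurate on range-restricted subqueries can be repaired with no loss in Qerror. This takes $\tilde O(K^\psi)$ black-box calls per query, and $\Omega(K^\psi)$ calls are necessary.

If the changes are hidden and each tuple changes $O(1)$ times, a deterministic polynomial-time estimator has Qerror at most $1+\varepsilon$ on all but $\tilde O(K^\psi/\varepsilon^2)$ queries of any workload. It uses only the stale database and execution feedback. Assuming quasi-polynomial hardness of planted clique, the exponent is optimal. On an infinite family of instances, one randomized attack forces $\Omega(K^\psi)$ polynomially large errors on every polynomial-time estimator, even one that retrains after each query and makes $N^{1-\delta}$ probes to the fresh data. With unlimited time, $O(K\log N)$ errors suffice.

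## 1 Introduction

A query optimizer chooses plans from estimated cardinalities, and learned models can supply very accurate estimates on the database they were trained on. That database does not stay current. Li et al. [7] treated the resulting drift as a data-centric algorithmic complexity attack (DACA), in which an adversary changes $K$ tuples of one relation to maximize the Qerror of a stale model. They proved that the best attack on an exact stale oracle is NP-hard to find. They also showed experimentally that a greedy attack degrades data-driven, query-driven and hybrid models by orders of magnitude.

Their work raises two questions that it does not settle. Which attacks succeed against *all* estimators, including those designed to resist them? And is there a defense with a guarantee? Their theorems concern one surrogate oracle, and their countermeasures, ensembling and noise, are evaluated empirically.

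An estimator that learns nothing after training has no defense, since a query that depends on a changed tuple can be repeated forever. Deployed systems can draw on the update log, on execution feedback and on fresh statistics [10, 18]. Analyzing such systems presents three challenges.

1. **Cancellation.** If a drift reduces a count from $10^6$ to $10$, subtracting the lost results from a stale estimate with 1% error is useless.
2. **Interaction.** Changes in different relations combine inside a join, and feedback does not say which change caused an error.
3. **Universality.** A lower bound must cover arbitrary models and retraining rules.

We address all three with one parameter, the edge quasi-packing number $\psi$, which Koutris, Beame and Suciu [6] introduced for parallel joins. After $K$ changes, every current cardinality is a *nonnegative* combination of $\tilde O(K^\psi)$ stale ones, with coefficients that do not depend on the query. This removes cancellation and bounds interaction. Conversely, $K$ changes can hide short keys in $\psi$ relations, and a join can expand these keys into $\Omega(K^\psi)$ pseudorandom cardinalities.

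**Contributions.** Throughout, $\tilde O$ hides powers of $\log(N/\varepsilon)$, and $\delta\in(0,1)$ is any constant. In this summary each tuple changes $O(1)$ times.

C1: **The limit set by information.** With feedback and unlimited time, $O(K\log N)$ bad estimates suffice for every join. This is optimal for $2\le K\le N^{\delta/4}$ (Theorem 3.3).

C2: **An attack on all efficient estimators.** Under a planted clique hypothesis, for an infinite sequence of pairs $(N,K)$, an efficient attack forces $\Omega(K^\psi)$ bad estimates. It applies to every polynomial-time estimator that has feedback and $N^{1-\delta}$ probes to the current data, but no log (Theorem 3.4).

C3: **Lossless repair from a log.** A model accurate on restricted stale subqueries keeps its Qerror after the drift, at the price of $\tilde O(K^\psi)$ calls per query. Any black-box repair needs $\Omega(K^\psi)$ calls, unconditionally (Theorem 4.3).

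C4: **A matching defense from feedback.** A deterministic polynomial-time estimator makes $\tilde O(K^\psi/\varepsilon^2)$ bad estimates, regardless of the workload length and the join weights (Theorem 4.4). For one attacked relation, the setting of [7], the bound is the optimal $O(K\log N)$ for fixed $\varepsilon$.

Our lower bounds are worst-case statements: the database and the workload are constructed along with the drift.

## 2 Preliminaries

We describe queries and stale models in §2.1, the parameter $\psi$ in §2.2, and the adversary in §2.3.

### 2.1 Learned Cardinality Estimation

A *template* $H=(V,E)$ has a set $V$ of $d$ attributes and a nonempty list $E$ of nonempty subsets covering $V$. Each $e\in E$ is the schema of a distinct *volatile* relation $R_e$. Attributes in $V$ range over $[N]=\{1,\dots,N\}$, and multiplicities are at most $N$. The database may also contain *static* relations of size $N^{O(1)}$, which never change.

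Following [7], $D'$ is the training state and $D$ the current state. Their multiplicity functions on $R_e$ are $x'_e$ and $x_e$. Schemas and query sizes are fixed, so constants and polynomial degrees may depend on them. We write $\log$ for the base-2 logarithm.

**Joint weight.** A query $q$ of template $H$ takes the natural join of the volatile relations, joins it with any static relations, and applies filters. For $t\in[N]^V$, let $w_q(t)$ be the cardinality of $q$ when each $R_e$ is replaced by the single tuple $t_e$. Then

$$C_D(q)=\sum_{t\in[N]^V}w_q(t)\prod_{e\in E}x_e(t_e). \tag{1}$$

For $|E|=1$ these are the joint weights of [7]. A workload with several templates is handled by running one defense per template.

**Qerror.** As in [7], we add one to both counts:

$$Q(z,C)=\max\left\{\frac{z+1}{C+1},\frac{C+1}{z+1}\right\}.$$

For every estimate $z\ge0$ we have $Q(z,0)\,Q(z,W)\ge W+1$, and hence

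$$\max\{Q(z,0),Q(z,W)\}\ge\sqrt{W+1}. \tag{2}$$

**Stale models.** A *box* is a product $B=\prod_{v\in V}I_v$ of nonempty integer intervals. A pair $(B,S)$ with $S\subseteq E$ is *admissible* if, for each $e\in S$, the projection $B_e$ is a single tuple. Define

$$a_q(B,S)=\sum_{t\in B}w_q(t)\prod_{e\notin S}x'_e(t_e).$$

This is the cardinality on $D'$ of an ordinary query: add the range filters of $B$ to $q$, and replace the relations in $S$ by constants.

A stale model is *$\rho$-accurate*, for $\rho\ge1$, if on every admissible pair it returns an integer $\hat a_q$ with $a_q/\rho\le\hat a_q\le\rho a_q$. In particular, it recognizes empty results. The surrogate oracle of [7] is $1$-accurate and is computable from $D'$ in polynomial time.

### 2.2 The Edge Quasi-Packing Number

For $X\subseteq V$, let $H[X]$ have as edges the nonempty sets $e\cap X$. A fractional edge packing gives the edges nonnegative weights that sum to at most $1$ at each attribute. The *edge quasi-packing number* $\psi$ is the largest total weight of such a packing over all $H[X]$ [6].

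We use an equivalent description. Call $(v_1,e_1),\dots,(v_r,e_r)$ a *private system* if $v_i\in e_j$ holds exactly when $i=j$.

**Lemma 2.1.** *The largest private system has size $\psi$. For any $X\subseteq V$, an inclusion-minimal $Y\subseteq X$ that meets every edge of $H[X]$ has $|Y|\le\psi$.*

*Proof.* A private system of size $r$ gives a packing of weight $r$ in $H[\{v_1,\dots,v_r\}]$, so $r\le\psi$.

If $Y$ is minimal, each $v\in Y$ has an edge $e$ with $e\cap Y=\{v\}$. These pairs form a private system of size $|Y|$. Every packing of $H[X]$ has weight at most $|Y|$, since $Y$ meets every edge. Taking an $X$ that attains $\psi$ completes the proof. ∎

Thus $\psi=1$ exactly when the volatile schemas are nested, and $\psi=|E|$ when each has an attribute of its own. A triangle has $\psi=2$, and a path of $m$ binary relations has $\psi=\lceil2m/3\rceil$ [6].

### 2.3 Threat Model

**Adversary's capacity.** A *$(K,c)$-drift* changes the multiplicities of at most $K$ distinct tuples, each at most $c$ times. This includes insertions and deletions. Changes may occur at any time between queries. The attack of [7] is a $(K,1)$-drift completed before the first query, and so are all our attacks.

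**Adversary's knowledge.** Our attacks know nothing about the estimator. Our defenses tolerate an adaptive adversary that sees their entire state.

**Estimator's knowledge.** The estimator has $D'$, or a stale model of it. In the *logged* setting it is also told the changes. In the *feedback* setting it is not, but it learns $C_D(q)$ after estimating $q$.

Our attacks in the feedback setting additionally allow *probes* to $D$. A probe returns the number of rows of one relation in a box, or the row of a given rank in lexicographic order. A sampled row, an index lookup or a histogram bucket therefore costs one probe.

**Evaluation metric.** In the logged setting we count calls to the stale model. In the feedback setting we count *bad estimates*, whose Qerror exceeds a stated threshold.

## 3 Black-Box Attacks against All Estimators

This section concerns the feedback setting. We show how a drift can hide keys (§3.1), treat estimators with unlimited time (§3.2), and then prove the stronger bound for efficient estimators (§3.3).

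### 3.1 Hiding Keys in a Drift

A *keyed workload* consists of keys $\sigma_{i,j}\in\{0,1\}^\mu$ for $i\in[r]$ and $j\in[k]$, together with $M$ *tests*. Test $m$ is a function $T_m:(\{0,1\}^\mu)^r\to\{0,1\}$ with an *address* $(j_1,\dots,j_r)\in[k]^r$. Its *label* is

$$b_m=T_m(\sigma_{1,j_1},\dots,\sigma_{r,j_r}).$$

**Lemma 3.1.** *Let $r\le\psi$, let $P,W$ be positive integers, and let $N\ge2k2^\mu P$. From the tests and addresses alone, one can construct $D'$ and queries $q_1,\dots,q_M$ in time $\mathrm{poly}(N,M,W)$. From the keys, one can sample a drift of $2rk$ tuples with the following properties.*

1. *$C_D(q_m)=Wb_m$ for every $m$.*
2. *Define the* blind run *of an estimator by giving it feedback $Wb_m$ and answering its probes from $D'$. If it makes at most $\tau$ probes, its real and blind runs with the same coins coincide with probability at least $1-2\tau/P$.*

*Proof.* Fix a private system $(v_i,e_i)_{i\le r}$. Identify the first $2k2^\mu P$ domain values with the lexicographically ordered quadruples

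$$(j,\sigma,p,\beta)\in[k]\times\{0,1\}^\mu\times[P]\times\{0,1\}.$$

In $D'$, relation $R_{e_i}$ has one row for each value $v_i=(j,\sigma,p,0)$, with all other attributes equal to $1$. Every other volatile relation contains every possible tuple once.

Add a static table $\mathit{Fact}(\mathit{id},\mathit{copy},v_1,\dots,v_r)$. For test $m$ with address $(j_1,\dots,j_r)$, it contains the rows

$$\bigl(m,\ \mathit{copy},\ (j_1,s_1,p_1,1),\ \dots,\ (j_r,s_r,p_r,1)\bigr)$$

for all $\mathit{copy}\in[W]$, all $p_1,\dots,p_r\in[P]$, and all $s_1,\dots,s_r$ with $T_m(s_1,\dots,s_r)=1$. Query $q_m$ joins the volatile relations with $\mathit{Fact}$. It selects $\mathit{id}=m$ and the value $1$ for all attributes in $V\setminus\{v_1,\dots,v_r\}$.

For each $(i,j)$, the drift draws an independent uniform *pad* $p_{i,j}\in[P]$. It replaces the row $(j,\sigma_{i,j},p_{i,j},0)$ of $R_{e_i}$ by $(j,\sigma_{i,j},p_{i,j},1)$. This changes $2rk$ tuples.

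For (1), note that $e_i$ contains no $v_{i'}$ with $i'\ne i$. A row of $\mathit{Fact}$ with $\mathit{id}=m$ therefore yields one result if $(s_i,p_i)=(\sigma_{i,j_i},p_{i,j_i})$ for all $i$, and none otherwise. There are $Wb_m$ such rows.

For (2), each changed row moves between two adjacent values, so all ranks are preserved. A rank probe notices the drift only if it selects a moved row. A box probe notices it only if its $v_i$-interval separates the two values of a moved row, and an interval separates at most two pairs $(j,\sigma,p,0),(j,\sigma,p,1)$. Each probe thus inspects at most two triples $(j,\sigma,p)$.

Given the keys and tests, the blind run is independent of the pads. Each triple it inspects has moved with probability at most $1/P$. If none has moved, the two runs coincide by induction on their steps. ∎

**Example 3.2.** Store $(j,\sigma,p)$ and $\beta$ as two columns. The construction becomes a star schema with $r$ dimension tables, each having a primary key and a flag. The attacker sets $k$ flags per dimension. Each query filters on one fact column and requires all flags to be set.

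### 3.2 Estimators with Unlimited Time

Without a time limit, the shape of the join affects only constants.

**Theorem 3.3.**

1. *Given $D'$ and feedback, some estimator is exact on all but $O(cK\log N)$ queries under every $(K,c)$-drift.*
2. *Fix $\delta\in(0,1)$ and an integer $\nu\ge1$. For large $N$ and $2\le K\le N^{\delta/4}$, there is a random instance with a $(K,1)$-drift on which every estimator with at most $N^{1-\delta}$ probes makes, in expectation, $\Omega(K\log N)$ estimates of Qerror above $N^\nu$.*

*Proof.* (1) We use the standard weighted halving argument [8, 9]. Let $J=N^{O(1)}$ be the number of possible changes, each naming a tuple and its new multiplicity. Keep weights on database states. To *spread* the weights, replace each weight $\omega$ by contributions $\omega(4J)^{-i}$ to the endpoints of all sequences of $i\ge0$ changes. This multiplies the total weight by $4/3$.

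Start with weight $1$ on $D'$ and spread. Predict the cardinality supported by the most weight. After a wrong prediction, discard the states inconsistent with the feedback and spread again. Discarding removes at least half of the weight.

At the $b$-th wrong prediction the total weight is at most $(4/3)(2/3)^{b-1}$, while the current state has weight at least $(4J)^{-cK}$. Hence $b=O(cK\log N)$.

(2) Apply Lemma 3.1 with

$$r=1,\quad k=\lfloor K/2\rfloor,\quad \mu=\lfloor(\delta/4)\log N\rfloor,\quad P=\lfloor N^{1-\delta/2}\rfloor,\quad W=N^{2\nu}.$$

Choose uniform keys, and use one test for each bit of each key. The $k\mu$ labels are independent fair bits, independent of $D'$. By (2), each estimate in the blind run is bad with probability at least $1/2$. The real run differs with probability $O(N^{-\delta/2})$. ∎

### 3.3 Intractability

**Planted clique hypothesis $\mathrm{PC}(\zeta)$, for $0\le\zeta<1$.** Every randomized algorithm running in time $n^{O((\log n)^\zeta)}$ has advantage $o(1)$ in distinguishing $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $\lceil n^{1/3}\rceil$ random vertices.

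$\mathrm{PC}(0)$ is the usual conjecture, in its vanishing-advantage form. Every $\mathrm{PC}(\zeta)$ follows from the corresponding conjecture for time $n^{o(\log n)}$; see [12] for hypotheses of this kind.

**Theorem 3.4.** *Let $2\le r\le\psi$ and assume $\mathrm{PC}\bigl(\frac{r-2}{r-1}\bigr)$. Fix $\delta\in(0,1)$ and an integer $\nu\ge1$. There is an infinite sequence of pairs $(N,K)$ with*

$$\log K=\Theta\bigl((\log N)^{(r-1)/(2r-3)}\bigr),$$

*and a randomized $\mathrm{poly}(N)$-time attack that outputs $D'$, a $(K,1)$-drift and $M=(K/(2r))^r$ queries, with the following property.*

*For every randomized polynomial-time estimator with feedback and at most $N^{1-\delta}$ probes, and every constant $\xi>0$, with probability $1-o(1)$ at least $(1/2-\xi)M$ estimates have Qerror above $N^\nu$. This holds even if the estimator receives $D'$ and all queries in advance.*

For $r=2$ the theorem needs only $\mathrm{PC}(0)$ and has $K=N^{\Omega(1)}$. For every $r$ it has $K\ge2^{\sqrt{\log N}}$ eventually, so powers of $\log N$ are $K^{o(1)}$.

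The idea is as follows. Two lists of clique vertices have an all-ones adjacency matrix, so they can decrypt a message that was XORed into the graph. We let that message be a list of clique vertices in a second graph. Together with a third key, it decrypts the next message, and so on. This composition follows the synthesizer paradigm of Naor and Reingold [14]. Here the keys must be short enough for all decryption functions to be stored in the database.

*Proof.* **Parameters.** For an integer $\lambda\to\infty$, put

$$\ell=\lambda^{r-1},\qquad h=\lambda^{r-2},\qquad g_i=\lambda^{r-1-i}\quad(1\le i\le r-1).$$

Then $g_1=h$, $g_{r-1}=1$, and

$$g_ih=g_{i+1}\ell\qquad(1\le i\le r-2). \tag{3}$$

Also put

$$n=2^{\lceil5\ell/4\rceil},\quad k=2^{\lfloor\ell/(5r)\rfloor},\quad \mu=h\ell,\quad P=(2k2^\mu)^{\lceil1/\delta\rceil},\quad N=2k2^\mu P,$$

with $K=2rk$ and $W=N^{2\nu}$. We have $\log K=\Theta(\lambda^{r-1})$ and $\log N=\Theta(\lambda^{2r-3})$, as required. Moreover,

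$$N^{O(1)}=n^{O(h)}=n^{O((\log n)^{(r-2)/(r-1)})},\qquad N^{1-\delta}/P\le(2k2^\mu)^{-\delta}=o(1). \tag{4}$$

**Keys.** For each *level* $i=1,\dots,r-1$, sample an independent planted clique graph $G_i$ on $n$ vertices. Reserve fixed disjoint *groups* of $2^\ell$ vertices in $G_i$. There are $g_i$ left groups for each $\pi\in[k]^i$ and $h$ right groups for each $j\in[k]$. For large $\lambda$ their number is at most $2\ell k^{r-1}\le2^{\ell/4}$, so they fit.

A group misses the clique with probability at most

$$\exp(-2^\ell n^{-2/3})\le\exp(-2^{\ell/6}/2).$$

With probability $1-o(1)$, every group at every level therefore contains a clique vertex. Choose the first such vertex in each group, or the first vertex if there is none, and name it by its $\ell$-bit index within the group. Define the following strings.

- For $\pi\in[k]^i$ with $i<r$, let $s_\pi\in\{0,1\}^{g_i\ell}$ list the chosen vertices of the left groups of $\pi$ in $G_i$.
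- Let the key $\sigma_{i+1,j}\in\{0,1\}^\mu$ list the chosen vertices of the right groups of $j$ in $G_i$.
- Let $\sigma_{1,j}=s_{(j)}$.
- For $\pi\in[k]^r$, let $s_\pi\in\{0,1\}^h$ be uniform and independent, and let $b_\pi$ be its first bit.

**Tests.** Fix $i<r$, $\pi\in[k]^i$ and $j\in[k]$. A string $u\in\{0,1\}^{g_i\ell}$ names one vertex in each left group of $\pi$. A string $u'\in\{0,1\}^\mu$ names one in each right group of $j$. Let $A_{\pi,j}(u,u')\in\{0,1\}^{g_ih}$ list the adjacencies in $G_i$ between these two sets of vertices. Writing $\pi j$ for concatenation, define

$$\Gamma_{\pi j}(u,u')=A_{\pi,j}(u,u')\oplus(\mathbf 1\oplus s_{\pi j}).$$

The lengths agree by (3) and $g_{r-1}=1$. We call the term in parentheses the *mask*. If every group contains a clique vertex, then

$$\Gamma_{\pi j}(s_\pi,\sigma_{i+1,j})=s_{\pi j}. \tag{5}$$

There is one test for each address $\pi=(j_1,\dots,j_r)$. On input $(z_1,\dots,z_r)$, it computes

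$$u_1=z_1,\qquad u_{i+1}=\Gamma_{(j_1,\dots,j_{i+1})}(u_i,z_{i+1}),$$

and outputs the first bit of $u_r$. By (5), with probability $1-o(1)$ the label of every test $\pi$ is $b_\pi$. The attack applies Lemma 3.1 to this keyed workload. It runs in time $\mathrm{poly}(N)$ and has $M=k^r$ queries.

**The labels are pseudorandom.** The *view* consists of all functions $\Gamma$ and all bits $b_\pi$. For $0\le i\le r-1$, define a distribution $X_i$ on views. At levels $1,\dots,i$, use graphs from $G(n,1/2)$ and omit the masks. Generate the higher levels and the final strings as above. Then $X_0$ is the real view, and in $X_{r-1}$ the bits $b_\pi$ are independent of all the functions.

We claim that $X_{i-1}$ and $X_i$ are indistinguishable in time $\mathrm{poly}(N)$. Given a challenge graph $G$, generate a view as follows.

1. Sample the levels below $i$ without cliques or masks.
2. Sample the levels above $i$, with their cliques, and the final strings. This determines all masks of level $i$.
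3. Build level $i$ from $G_i=G$ and these masks.

This procedure never needs a clique of $G$. The strings defined by that clique occur only as keys, which are outside the view, and in masks of level $i-1$, which are omitted.

If $G$ has a planted clique, the view has distribution $X_{i-1}$. Suppose instead that $G\sim G(n,1/2)$. Applying one mask bit amounts to complementing all adjacencies between one left group and one right group. Distinct mask bits affect disjoint sets of vertex pairs, and the masks are independent of $G$. The complemented graph is thus again uniform, and independent of everything else. The view then has distribution $X_i$.

By (4) and the hypothesis, the claim follows. Since $r$ is fixed, $X_0$ and $X_{r-1}$ are also indistinguishable in time $\mathrm{poly}(N)$.

**Bad estimates.** Given a view, construct $D'$ and the queries. Simulate the estimator's blind run with feedback $Wb_\pi$, enforcing its time and probe limits and treating missing estimates as $0$. Accept if fewer than $(1/2-\xi)M$ estimates have Qerror above $N^\nu$ relative to this feedback. This takes time $\mathrm{poly}(N)$.

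Under $X_{r-1}$, each estimate precedes a fresh fair bit. By (2), it is bad with conditional probability at least $1/2$. The acceptance probability is therefore at most $e^{-2\xi^2M}=o(1)$. By indistinguishability it is $o(1)$ under $X_0$ as well.

Under $X_0$, the bits $b_\pi$ are the true labels with probability $1-o(1)$. By Lemma 3.1 and (4), the blind and real runs also coincide with probability $1-o(1)$. ∎

> **Takeaways.** When $\psi\ge2$, the planted clique hypothesis implies that damage can be superlinear in the attack budget. Retraining, ensembles, noise and $N^{1-\delta}$ fresh statistics do not prevent this. Theorem 3.3 shows that the feedback contains enough information, so the obstacle is computational.

## 4 Near-Optimal Defense Deployment

We first analyze the structure of a drift (§4.1). We then use it to repair a model from a log (§4.2) and from feedback (§4.3 and §4.4). No hardness assumption is needed for either defense.

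### 4.1 Analysis of the Structure of a Drift

A tuple $u$ of $R_e$ defines the *flat* $\{t\in[N]^V:t_e=u\}$. A flat *crosses* a box if it meets the box without containing it. A partition into boxes is *compatible* with a set of flats if none of them crosses any of its boxes.

**Theorem 4.1.** *For any $K\ge1$ flats, $[N]^V$ has a compatible partition into at most*

$$\Lambda_H(K)=O\Bigl(\min\bigl\{K^\psi(1+\log K)^{d-\psi},\ K^{|E|}\bigr\}\Bigr)$$

*boxes. It can be computed in time $\mathrm{poly}(K,\log N)$.*

*Proof.* Call an attribute *free* in a box if its interval is not a singleton. For real $K\ge1$, let $U_j(K)$ be the worst-case number of boxes needed to partition a box that has at most $j$ free attributes and is crossed by at most $K$ flats. A flat that does not cross a box crosses none of its sub-boxes, so it can be ignored. We prove by induction that

$$U_j(K)=O\bigl(K^\psi(1+\log K)^{j-\psi}\bigr)\qquad(\psi\le j\le d).$$

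For $j=\psi$, cut each free interval into the singletons used by the flats and the gaps between them. The resulting grid is compatible and has at most $(2K+1)^\psi$ boxes.

Let $j>\psi$, and let $X$ be the set of free attributes of a box $B$. By Lemma 2.1, some $Y\subseteq X$ with $|Y|\le\psi$ meets every schema that meets $X$. The schema of a crossing flat must meet $X$. We can therefore assign each crossing flat to an attribute $v\in Y$ in its schema, and place a *mark* at its $v$-coordinate. Marks are counted with multiplicity.

For each $v\in Y$, call the side of $B$ at $v$ a level-$0$ interval. Split each level-$i$ interval at a median mark, or at any point if it has no marks. The splitting point is a level-$i$ *pivot*. The nonempty parts on its two sides are level-$(i+1)$ intervals.

Each attribute has at most $2^i$ intervals of level $i$, and each contains at most $K/2^i$ marks. Stop at level $L=\lfloor\log K\rfloor+1$, where no interval contains a mark.

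Now partition $B$, leaving its sides outside $Y$ unchanged.

- For $0\le i<L$, take all boxes whose $Y$-sides are level-$i$ pivots or level-$(i+1)$ intervals, with at least one pivot. There are at most $(3\cdot2^i)^\psi$ of them. Each has at most $j-1$ free attributes. Each of its $Y$-sides lies inside a level-$i$ interval, so at most $\psi K/2^i$ flats cross it.
- Take all boxes whose $Y$-sides are level-$L$ intervals. There are at most $(2K)^\psi$, and no flat crosses them.

These boxes partition $B$. A point belongs to the first kind with the least $i$ for which one of its $Y$-coordinates is a level-$i$ pivot, and to the second kind if there is no such $i$. Recursing on the first kind gives

$$U_j(K)\le(2K)^\psi+\sum_{i=0}^{L-1}(3\cdot2^i)^\psi\,U_{j-1}(\psi K/2^i).$$

By induction, each summand is $O(K^\psi(1+\log K)^{j-1-\psi})$. There are at most $1+\log K$ summands, which proves the first bound.

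For the second bound, consider one relation at a time. Cut its first attribute into the values used by its flats and the gaps between them. Within each used value, repeat with the next attribute and the flats having that value. This yields $O(K)$ boxes, since each flat contributes at most $d$ used prefixes. The common refinement of these $|E|$ partitions has $O(K^{|E|})$ boxes.

Both constructions take time $\mathrm{poly}(K,\log N)$. ∎

**Corollary 4.2.** *Let $\Delta$ be a set of at most $K$ tuples outside which $D$ and $D'$ agree, and let $\Pi$ be compatible with their flats. For $B\in\Pi$, let $S_B$ contain those $e$ for which $B$ lies in the flat of an $R_e$-tuple of $\Delta$. Put $m_B=\prod_{e\in S_B}x_e(B_e)$. Then every query $q$ satisfies*

$$C_D(q)=\sum_{B\in\Pi}m_B\,a_q(B,S_B). \tag{6}$$

*Proof.* Let $t\in B$. If $e\in S_B$, then $t_e=B_e$, so $(B,S_B)$ is admissible. If $e\notin S_B$, compatibility implies that $t_e$ is not an $R_e$-tuple of $\Delta$, so $x_e(t_e)=x'_e(t_e)$. Substitute these identities in (1) and sum box by box. ∎

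### 4.2 Defense with a Log

All coefficients in (6) are nonnegative, even for deletions. The formula therefore preserves multiplicative accuracy.

**Theorem 4.3.**

1. *Given a $\rho$-accurate stale model and the current multiplicities of the $K$ changed tuples, every query can be estimated with Qerror at most $\rho$ using at most $\Lambda_H(K)$ calls.*
2. *Let $K=\psi k$, $N\ge2k$, and let $W\le N^{O(1)}$ be a positive integer. Suppose a randomized procedure knows the log, but learns about the joint weights only through exact values $a_q(B,S)$. If on every instance it achieves Qerror below $\sqrt{W+1}$ with probability at least $2/3$, then it needs more than $k^\psi/2^{\psi+2}$ calls in the worst case.*

*Proof.* (1) Output $z=\sum_Bm_B\hat a_q(B,S_B)$. By (6), $C_D(q)/\rho\le z\le\rho C_D(q)$, which implies $Q(z,C_D(q))\le\rho$.

(2) Let every volatile relation of $D'$ contain every possible tuple once. Then $a_q(B,S)=\sum_{t\in B}w_q(t)$.

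Fix a private system of size $\psi$. We use weights supported on the grid where $(t_{v_1},\dots,t_{v_\psi})\in[2k]^\psi$ and all other attributes equal $1$. Any weight function on this grid with values in $\{0,W,2W\}$ is realized by joining a static table. The drift deletes from each $R_{e_i}$ the $k$ tuples with odd $v_i\in[2k]$ and other attributes $1$. Exactly the all-even grid points survive.

Let $w^0$ be $0$ on all-even points and $W$ on the other grid points. For an all-even point $p$, obtain $w^p$ from $w^0$ by adding $(-1)^{|\beta|}W$ at $p-\beta$ for each $\beta\in\{0,1\}^\psi$. These weights lie in $\{0,W,2W\}$. The current cardinality is $0$ for $w^0$ and $W$ for $w^p$.

The sum of $w^p-w^0$ over a box is either zero or

$$W\prod_{i=1}^{\psi}\bigl(\mathbf 1[p_i\in I_{v_i}]-\mathbf 1[p_i-1\in I_{v_i}]\bigr).$$

For a given box, this is nonzero for at most $2^\psi$ points $p$.

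Suppose the procedure makes at most $k^\psi/2^{\psi+2}$ calls. For any fixed coins, its runs on $w^0$ and $w^p$ coincide for at least three quarters of the points $p$. By (2), it fails on one of the two whenever they coincide. Its failure probability on $w^0$ plus its average failure probability on $w^p$ is therefore at least $3/4$. This contradicts the assumed bound of $1/3+1/3$. ∎

### 4.3 Defense Strategy from Feedback

Without the log, the partition in (6) is unknown. However, its terms come from a fixed family of polynomial size, so they can be learned.

A *feature* is a triple $f=(B,S,m)$ with $(B,S)$ admissible and $m\in[N^{|E|}]$. There are $F=N^{O(1)}$ features. On query $q$, feature $f$ has the value $\alpha_f=m\,\hat a_q(B,S)$.

We use multiplicative updates, as in Winnow [8] and its tracking variant [4]. Feature values can be far larger than the answer, so we truncate them at a candidate answer $z$ and search for the right $z$. For an integer $z\ge1$, define the vector $u(z)$ by

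$$u_f(z)=\min\{\alpha_f/z,\,1\}.$$

**Algorithm 1: Estimation under hidden drift.**

*Input:* a $\rho$-accurate stale model and $\varepsilon\in(0,1]$, with $\rho$ and $\varepsilon$ rational.

Set $\eta=\varepsilon/(2+2\varepsilon)$ and $\gamma=\eta^2/(12F)$. Initialize $y_f=\gamma$ for all $f$. For each query:

1. Compute all $\alpha_f$.
2. Output the largest integer $z\ge1$ with $\langle y,u(z)\rangle\ge1-\eta$, or $z=0$ if there is none.
3. Receive the true cardinality $C$.
4. If $C+1>\rho(z+1)$, set $y_f\leftarrow y_f(1+\eta u_f(z+1))$ for all $f$.
5. If $z+1>(1+\varepsilon)\rho(C+1)$, set $y_f\leftarrow y_f(1-\eta u_f(z))$ for all $f$.
6. After either update, set $y_f\leftarrow\min\{1,\gamma\lceil y_f/\gamma\rceil\}$ for all $f$.

The quantity $\langle y,u(z)\rangle$ is nonincreasing in $z$ and at most $\sum_f\alpha_f/z$, so line 2 is a binary search. Line 6 keeps the weights in $[\gamma,1]$ and bounds their bit length. Each query takes polynomial time. The algorithm makes no probes and does not need to know $K$ or $c$.

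### 4.4 Analysis of the Defense Strategy

**Theorem 4.4.** *For every workload of template $H$ and every $(K,c)$-drift, Algorithm 1 has Qerror at most $(1+\varepsilon)\rho$ on all but*

$$O\bigl(c\,\Lambda_H(K)\,\varepsilon^{-2}\log(N/\varepsilon)\bigr)=\tilde O(cK^\psi/\varepsilon^2)$$

*queries. The queries and changes may be chosen adaptively.*

*Proof.* The algorithm is deterministic given the model's answers, so it suffices to analyze an arbitrary finite run. Every estimate with Qerror above $(1+\varepsilon)\rho$ causes an update. We bound the number of updates.

**The comparison vector.** Let $\Delta$ contain all tuples changed during the run, and take $\Pi$ from Theorem 4.1. At any time, let $\theta\in\{0,1\}^F$ indicate the features $(B,S_B,m_B)$ with $B\in\Pi$ and $m_B\ge1$. By (6), the integer $Z=\langle\theta,\alpha\rangle$ satisfies

$$C/\rho\le Z\le\rho C.$$

A box lies in at most one flat per relation, so $m_B$ changes at most $c|E|$ times. Starting from $\theta=0$, the total number of coordinate flips in $\theta$ is therefore at most $(1+2c|E|)|\Pi|$.

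We use the potential

$$\Phi=\sum_f\bigl(y_f-\theta_f(1+\ln y_f)\bigr).$$

It is nonnegative because $y\ge1+\ln y$. Initially $\Phi=F\gamma\le1$. Since $y_f\in[\gamma,1]$, each flip increases $\Phi$ by at most $\ln(1/\gamma)$.

**Underestimates.** In line 4 we have $C>\rho z$. Hence $Z>z$, and so $Z\ge z+1$. Put $u=u(z+1)$. The choice of $z$ gives $\langle y,u\rangle<1-\eta$.

We also have $\langle\theta,u\rangle\ge1$. Either some selected feature has $u_f=1$, or the sum equals $Z/(z+1)$. Concavity gives $\ln(1+\eta u_f)\ge u_f\ln(1+\eta)$. Line 4 therefore changes $\Phi$ by at most

$$\eta(1-\eta)-\ln(1+\eta)\le-\eta^2/2.$$

**Overestimates.** In line 5 we have $z+1>(1+\varepsilon)(Z+1)$. Hence $z\ge1$ and $z>(1+\varepsilon)Z$. With $u=u(z)$,

$$\langle y,u\rangle\ge1-\eta,\qquad\langle\theta,u\rangle\le Z/z\le\frac1{1+\varepsilon}=1-2\eta.$$

By convexity and $\eta\le1/4$,

$$-\ln(1-\eta u_f)\le-u_f\ln(1-\eta)\le u_f(\eta+2\eta^2/3).$$

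Line 5 therefore changes $\Phi$ by at most

$$-\eta(1-\eta)+(1-2\eta)(\eta+2\eta^2/3)\le-\eta^2/3.$$

**Rounding.** Line 6 moves each weight toward $1$ without passing it. This cannot increase a term with $\theta_f=1$. It increases each other term by at most $\gamma$, for a total of at most $\eta^2/12$.

Every update thus lowers $\Phi$ by at least $\eta^2/4$. The number of updates is at most

$$4\eta^{-2}\Bigl(1+(1+2c|E|)\,|\Pi|\ln(1/\gamma)\Bigr).$$

Since $\eta\ge\varepsilon/4$ and $\ln(1/\gamma)=O(\log(N/\varepsilon))$, the theorem follows. ∎

Combining the attack and the defense gives our main conclusion.

**Corollary 4.5.** *Fix $H$ and $\varepsilon>0$. If $\psi\ge2$, assume $\mathrm{PC}\bigl(\frac{\psi-2}{\psi-1}\bigr)$. Consider polynomial-time estimators with $D'$ and feedback. Some such estimator makes at most $K^\beta(\log N)^{O(1)}$ expected estimates of Qerror above $1+\varepsilon$, on all instances with $(K,1)$-drifts, if and only if $\beta\ge\psi$.*

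*Proof.* For sufficiency, use Theorem 4.4 with the exact stale oracle. For necessity, use Theorem 3.3(2) with $K=\lfloor N^{\delta/4}\rfloor$ when $\psi=1$, and Theorem 3.4 with $r=\psi$ otherwise. In both cases $\log N=K^{o(1)}$ on the hard instances. ∎

> **Takeaways.** For one attacked relation, $\Lambda_H(K)=O(K)$. Given a $\rho$-accurate stale model, a log then neutralizes the attack of [7] with $O(K)$ calls per query. Feedback alone limits it to $O(K\log N)$ bad estimates for fixed $\varepsilon$. For any template, the 90th-percentile Qerror is at most $(1+\varepsilon)\rho$ once the workload exceeds ten times the bound of Theorem 4.4.

## 5 Related Work

**Attacks on learned estimators.** PACE [20] poisons the training queries of query-driven models. Li et al. [7] introduced the data-centric attack, and we take from them the tuple budget, the joint weights and the stale oracle. They optimize an attack on a given database against that oracle. We bound the worst case over databases against the best estimator.

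**Estimation on changing data.** LEO [18] corrects estimates from feedback, and SWatcher+ [10] combines feedback with update monitoring. Both are evaluated empirically. Zeighami and Shahabi [19] prove additive-error guarantees for insertions drawn from shifting distributions. The closest theoretical work is by Shen, Panigrahi and Roy [17], who use the same predict-then-observe protocol. They bound regret against the best fixed database, for linear queries under squared and absolute loss. Those additive guarantees do not control the Qerror of selective queries. Our guarantees are multiplicative, refer to the current database, and cover joins of several changing relations.

**Joins and geometry.** The parameter $\psi$ governs the load of one-round parallel joins [6]. Our treatment of pivots resembles the use of residual queries for heavy values in that work. Box decompositions appear in join algorithms [1], and partitions adapted to axis-parallel objects are classical [15]. Writing the complement of a small set as a few members of a fixed family is the idea behind subset-cover revocation [13].

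**Online learning and its hardness.** The potential argument in §4.4 is adapted from Winnow-type analyses [4, 8], and Maass and Warmuth [11] used boxes as Winnow features. Cryptographic gaps in attribute-efficient learning were shown by Servedio [16]. Planted clique has given lower bounds for online local learning [5], and its hypergraph version for online convex optimization [3]. Abram et al. [2] use planted graphs for cryptography with logarithmic-size messages. Our attack combines planted clique with the composition idea of [14] and obtains every exponent from a hypothesis about ordinary graphs.

## 6 Conclusion

The edge quasi-packing number measures how vulnerable a join is to data drift. Up to logarithmic factors, $K^\psi$ calls are necessary and sufficient for black-box repair of an accurate stale model after $K$ logged changes. Under the stated planted clique hypothesis, the same exponent governs how many bad estimates a hidden drift can force on a polynomial-time estimator with feedback.

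Several limitations remain. Algorithm 1 runs in polynomial time of a degree that depends on the template, so it is not a practical implementation. The lower bounds use a static table that links the attacked relations, and narrower query classes may have smaller exponents. For $\psi\ge3$, the computational lower bound is proved for budgets $K=N^{o(1)}$. We also leave open the optimal dependence on $c$ when the same tuples change many times.

## References

[1] M. Abo Khamis, H. Q. Ngo, C. Ré, A. Rudra. Joins via geometric resolutions: worst-case and beyond. PODS 2015.

[2] D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. TCC 2023.

[3] A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

[4] P. Auer, M. K. Warmuth. Tracking the best disjunction. Machine Learning 32, 1998.

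[5] P. Awasthi, M. Charikar, K. A. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT 2015.

[6] P. Koutris, P. Beame, D. Suciu. Worst-case optimal algorithms for parallel query processing. ICDT 2016. arXiv:1604.01848.

[7] Y. Li, X. Liu, D. Wang, Z. Wang, H. Wang, K. Zhang, Y. Guan. Algorithmic complexity attacks on all learned cardinality estimators: a data-centric approach. arXiv:2507.07438, 2025.

[8] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 1988.

[9] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. Information and Computation 108, 1994.

[10] Y. Liu, V. Capol, X. Hu, P. K. Agarwal, J. Yang. SWatcher+: a holistic approach to deploying learned cardinality estimators in a dynamic setting. arXiv:2610.28270, 2026.

[11] W. Maass, M. K. Warmuth. Efficient learning with virtual threshold gates. Information and Computation 141, 1998.

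[12] P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021.

[13] D. Naor, M. Naor, J. Lotspiech. Revocation and tracing schemes for stateless receivers. CRYPTO 2001.

[14] M. Naor, O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. JCSS 58, 1999.

[15] M. H. Overmars, C.-K. Yap. New upper bounds in Klee's measure problem. SIAM Journal on Computing 20, 1991.

[16] R. A. Servedio. Computational sample complexity and attribute-efficient learning. JCSS 60, 2000.

[17] F. Shen, D. Panigrahi, S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

[18] M. Stillger, G. M. Lohman, V. Markl, M. Kandil. LEO: DB2's learning optimizer. VLDB 2001.

[19] S. Zeighami, C. Shahabi. Theoretical analysis of learned database operations under distribution shift through distribution learnability. ICML 2024.

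[20] J. Zhang, C. Zhang, G. Li, C. Chai. PACE: poisoning attacks on learned cardinality estimation. SIGMOD 2024.
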